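\documentclass[12pt]{article}
\usepackage[hmargin=1.7cm, vmargin={3cm,3cm}, a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate,parskip,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[theorem]

\newcommand{\A}{\mathcal{A}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\DD}{\mathscr{D}}
\newcommand{\Dadv}{\mathscr{D}^{\mathrm{adv}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Which Training Distributions Can Outperform the Test Distribution When Learning Boolean Functions?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some concept classes can be learned efficiently from a well-chosen training distribution, but not from the test distribution itself. Previous work starts from a class and builds a distribution for it. We ask the reverse question: which training distributions give such an advantage for at least one class? For polynomial-time learners with advice, we answer it exactly. The training distribution must put noticeable mass on a set of negligible test probability, this mass must survive the removal of any $O(\log n)$ points, and the test distribution must be too spread out for memorization. For classes with small circuits, the set must also be efficiently recognizable. Necessity is unconditional. In particular, a polynomially bounded density ratio never helps, however hard it is to compute. Sufficiency assumes exponentially secure pseudorandom generators, or only one-way functions if the training distribution has no heavy points. For bounded ratios, we also show that unlabeled training samples can replace the advice when the target is drawn from a samplable prior, but not in the worst case, assuming decisional Diffie--Hellman.
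\end{abstract}

\section{Introduction}

A difference between the training distribution $D^T$ and the test distribution $D^E$ is usually treated as a defect to be corrected \cite{shimodaira}. It can also be useful. For certain fixed learning methods it lowers the test error \cite{gonzalez,canatar}, and P\'erez-Guijarro \cite{source} showed that the benefit can persist when the learner is chosen optimally among efficient algorithms. Specifically, if one-way functions exist, some class is efficiently learnable from a suitable $D^T$ but not from $D^E$. Medvedev et al.\ \cite{pds} subsequently gave target-independent training distributions for juntas and noisy parities, which are believed to be hard to learn from uniform examples.

Two mechanisms appear in \cite{source}. In the first, the probabilities of $D^T$ spell out an advice string. In the second, the key of a pseudorandom function is written in the labels of points that $D^E$ almost never produces. One might expect a third. Suppose that $D^E$ is uniform and $D^T$ is uniform on half of the cube. If that half is easy to recognize, a learner can simulate $D^T$ by discarding examples. If it is hard to recognize, the useful examples are hidden among the others, much as correct equations are hidden among wrong ones in a noisy parity. The usual rejection sampling for covariate shift \cite{pagnoni} does not cover this case, because it first estimates the density ratio.

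The question studied here is the following: for which pairs $(D^T,D^E)$ is there a concept class that can be learned efficiently from $D^T$ but not from $D^E$? We set the first mechanism aside by giving advice to both learners, and then characterize these pairs. Neither distribution needs to be samplable, and the class is arbitrary. The answer is that the second mechanism is the only other one, in the following sense: if a pair admits any separation, it admits one obtained by writing a key on a rare set. This gives sharp thresholds. Under a uniform test distribution, the density ratio must be superpolynomial, and a set of boosted points must have superlogarithmic size. The same method determines when one training distribution can replace another for every test distribution. For learners without advice we do not obtain a full characterization, but we prove a positive and a negative result for bounded ratios.

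Our tools come from pseudorandomness. Lemma~\ref{lem:filter} combines the dense model theorem \cite{rttv}, in Impagliazzo's pseudodensity form (see \cite{cdv}), with the regularity lemma of \cite{ttv}. Its minimax proof follows the method of \cite{rttv,jp}, and we claim no novelty for it. Related ideas have been applied to importance weights \cite{grsw} and, together with a hybrid argument, to property testers \cite{dt}. Theorem~\ref{thm:average} uses the uniform min-max method of \cite{vz}. Our hard classes extend the key-planting construction of \cite{source}. They also use the fact that pseudorandom functions are hard to learn on any large set, which goes back to \cite{valiant} and is stated in \cite{samplability}. To our knowledge, the characterization and its consequences are new.

Section~\ref{sec:def} fixes the model. Section~\ref{sec:main} contains the characterization, Section~\ref{sec:uniform} treats learners without advice, and Section~\ref{sec:conclusions} states what remains open.

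\section{Notation and Definitions}\label{sec:def}

A concept class is a sequence $\Cl=\{\Cl_n\}$ of sets of functions $\{0,1\}^n\to\{0,1\}$. Likewise, $D^T=\{D^T_n\}$ and $D^E=\{D^E_n\}$ are sequences of distributions on $\{0,1\}^n$. We write $U=\{U_n\}$ for the uniform sequence, $U_B$ for the uniform distribution on a set $B$, and $\log$ for the binary logarithm. Inequalities between distributions are pointwise. A function is negligible if it is $n^{-\omega(1)}$. Circuit size counts all gates, including the inputs, and a circuit for a set $T$ computes its indicator $\mathbf 1_T$. A class has \emph{small circuits} if one polynomial bounds the circuit size of all its concepts.

A learner $\A$ receives a point $x$ and a training set $\mathcal T=\{(z_i,c(z_i))\}_{i=1}^N$ with $N\geq1$. Its risk is
\[
R(\A,c;P,E):=\mathbb P\big(\A(x,\mathcal T)\neq c(x)\big),
\]
where $z_1,\dots,z_N\sim P$, $x\sim E$, and the coins of $\A$ are independent. A learner given by a randomized circuit is called a \emph{predictor}.

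\begin{definition}[\cite{source}]\label{def:source}
$D^T\in\DD(\Cl,D^E)$ if there are a polynomial $p$ and a randomized polynomial-time algorithm $\A$ which, given $1^m$ and $p(n,m)$ examples, has $R(\A,c;D^T_n,D^E_n)\leq 1/m$ for all $n,m$ and $c\in\Cl_n$.
\end{definition}

Under this definition, even a very slight perturbation of $D^E$ can be useful. By Lemmas 2 and 3 of \cite{source}, one-way functions give a language in $\mathsf{P/poly}$ whose one-concept class has $U\notin\DD(\Cl,U)$. Split the cube by prefixes into polynomially many pairs of cells, and multiply the densities of the $i$th pair by $1\pm1/n$ according to the $i$th advice bit. As in Lemma 1 of \cite{source}, the learner can read the advice from unlabeled samples. To separate this effect from the value of the labels, we give the learner advice, which may depend on the class and the distributions but not on the target.

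\begin{definition}\label{def:adv}
$D^T\in\Dadv(\Cl,D^E)$ if for every constant $b$ there are predictors $\A_n$ of polynomial size with $R(\A_n,c;D^T_n,D^E_n)\leq n^{-b}$ for all large $n$ and all $c\in\Cl_n$. We say that $D^T$ \emph{helps} for $(\Cl,D^E)$ if $D^T\in\Dadv(\Cl,D^E)$ and $D^E\notin\Dadv(\Cl,D^E)$.
\end{definition}

Clearly $\DD(\Cl,D^E)\subseteq\Dadv(\Cl,D^E)$. The next definition refers only to the two distributions.

\begin{definition}\label{def:spot}
The pair $(D^T,D^E)$ has a \emph{blind spot} if there is an integer $a\geq1$ with the following property. For every integer $k\geq1$ there are infinitely many $n$ for which, for some $T\subseteq\{0,1\}^n$,
\begin{enumerate}[$(i)$]
\item $D^E_n(T)\leq n^{-k}$;
\item $D^T_n(T\setminus B)\geq n^{-a}$ for every set $B$ with $|B|\leq k\log n$;
\item the set $\Lambda_{n,k}:=\{x: D^E_n(x)\leq n^{-k}\}$ satisfies $D^E_n(\Lambda_{n,k})\geq n^{-a}$.
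\end{enumerate}
The blind spot is \emph{recognizable} if this holds with sets $T$ that have circuits of size $n^a$.
\end{definition}

Condition $(iii)$ excludes learning by memorization, and it is automatic for $D^E=U$. We call $D^T$ \emph{diffuse} if $\max_x D^T_n(x)$ is negligible.

All cryptographic assumptions are made against circuits. A polynomial-time map $G:\{0,1\}^\lambda\to\{0,1\}^{2\lambda}$ is an \emph{exponentially secure generator} if, for some $\delta>0$ and all large $\lambda$, no circuit of size $2^{\delta\lambda}$ distinguishes $G(U_\lambda)$ from $U_{2\lambda}$ with advantage $2^{-\delta\lambda}$.

\section{Characterization of the Training Distributions That Can Help}\label{sec:main}

Our main result is that a training distribution can help exactly when there is a blind spot.

\begin{theorem}\label{thm:main}
Let $D^T$ and $D^E$ be arbitrary sequences of distributions.
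\begin{enumerate}[$(a)$]
\item If $D^T$ helps for some $(\Cl,D^E)$, then $(D^T,D^E)$ has a blind spot. If $\Cl$ has small circuits, the pair has a recognizable blind spot.
\item Assume that exponentially secure generators exist, or that one-way functions exist and $D^T$ is diffuse. If $(D^T,D^E)$ has a blind spot, then $D^T$ helps for some $(\Cl,D^E)$. If the blind spot is recognizable, $\Cl$ can be taken to have small circuits.
\end{enumerate}
\end{theorem}

Part $(a)$ follows from Lemmas~\ref{lem:filter}--\ref{lem:structure}, and part $(b)$ from Lemma~\ref{lem:construction}. The first two lemmas concern distributions $P,Q$ on $\{0,1\}^n$ that satisfy
\begin{equation}\label{eq:dom}
P(T)\leq K\,Q(T)+\epsilon
\end{equation}
for certain sets $T$. We first show that a small circuit can filter samples of $Q$ so that they look like samples of $P$.

\begin{lemma}\label{lem:filter}
There is a constant $d$ with the following property. Let $s>n$, $K\geq1$ and $0<\epsilon\leq1/10$, and suppose that \eqref{eq:dom} holds for every set with a circuit of size $(s/\epsilon)^d$. Then there is a randomized circuit $W$ of size $\poly(s,K,1/\epsilon)$ such that:
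\begin{enumerate}[$(i)$]
\item $W$ accepts $x\sim Q$ with probability at least $1/(2K)$;
\item the law $M$ of $x\sim Q$ conditioned on acceptance satisfies $|\E_Pf-\E_Mf|\leq10\epsilon$ for every Boolean function $f$ with a circuit of size $s$.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:filter}.
\end{proof}

The bound $(s/\epsilon)^d$ does not involve $K$. This matters because $K$ will be chosen after that bound. Next, we pass to labeled examples.

\begin{lemma}\label{lem:transfer}
Let $P,Q,E$ be distributions on $\{0,1\}^n$, and let $\A$ be a predictor of size at most $s$ that uses $N$ examples. Let $K,m$ be positive integers and $\epsilon=1/(20Nm)$. Suppose that one of the following holds:
\begin{enumerate}[$(i)$]
\item \eqref{eq:dom} holds for all sets with circuits of size $(3s/\epsilon)^d$, and every $c\in\Cl_n$ has a circuit of size $s$;
\item \eqref{eq:dom} holds for all sets, and for every $c\in\Cl_n$ some circuit $h$ of size $s$ has $Q(h\neq c)\leq\epsilon/K$.
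\end{enumerate}
Then some predictor $\A'$ of size $\poly(s,K,m)$, using $16K(N+\lceil\ln m\rceil)$ examples, satisfies
\[
R(\A',c;Q,E)\leq R(\A,c;P,E)+2/m\qquad\text{for all }c\in\Cl_n.
\]
\end{lemma}

\begin{proof}
Take $W$ and $M$ from Lemma~\ref{lem:filter}, applied with size $3s$. Note that $M\leq2KQ$. The predictor $\A'$ runs $\A$ on the first $N$ examples accepted by $W$, and outputs $0$ if there are fewer. The expected number of accepted examples is at least $8(N+\ln m)$, so by the Chernoff bound there are fewer than $N$ with probability at most $1/m$. Otherwise, the selected points are independent with law $M$. Hence
\[
R(\A',c;Q,E)\leq R(\A,c;M,E)+1/m.
\]

Fix $c\in\Cl_n$. In case $(i)$, let $h=c$. In case $(ii)$, take the given circuit $h$. In both cases $P(h\neq c)\leq2\epsilon$ and $M(h\neq c)\leq2\epsilon$.

Now change the laws of the $N$ training points from $P$ to $M$, one at a time. To bound one step, fix the other labeled examples, the test point, its label, and the coins of $\A$. The error indicator is then a function $g(z,c(z))$ of the remaining example. The function $f(z)=g(z,h(z))$ has a circuit of size $3s$, so
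\[
\big|\E_{z\sim P}\,g(z,c(z))-\E_{z\sim M}\,g(z,c(z))\big|\leq|\E_Pf-\E_Mf|+4\epsilon\leq14\epsilon.
\]
Summing over the steps gives $|R(\A,c;M,E)-R(\A,c;P,E)|\leq14N\epsilon\leq1/m$.
\end{proof}

The next lemma explains the logarithm in Definition~\ref{def:spot}. A learner with examples from the test distribution can guess a few extra labels and check its guesses.

\begin{lemma}\label{lem:guess}
Let $|B|$ be a power of two and $Q'=\frac12(Q+U_B)$. For every predictor $\A'$ of size $s'$ and every $m$, some predictor $\A''$ of size $\poly(s',m,2^{|B|})$ satisfies
\[
R(\A'',c;Q,Q)\leq R(\A',c;Q',Q)+1/m\qquad\text{for every }c.
\]
\end{lemma}

\begin{proof}
Take a training set from $Q$, and replace each example independently, with probability $1/2$, by a uniform point of $B$. Draw coins for $\A'$. Each labeling $\beta:B\to\{0,1\}$ completes the training set and thus defines a hypothesis $h_\beta$. For $\beta=c|_B$, its expected error under $Q$ is $R(\A',c;Q',Q)$.

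The predictor $\A''$ uses the hypothesis with the fewest mistakes on $V=2(|B|+1)m^2$ fresh examples. By Hoeffding's maximal inequality, the largest deviation between empirical and true error has expectation at most $\sqrt{\ln(2^{|B|+1})/(2V)}\leq1/(2m)$. The selected hypothesis is worse than the best one by at most twice that deviation.
\end{proof}

It remains to derive an inequality like \eqref{eq:dom} from the absence of a blind spot, with one exceptional set $B$ that serves for all $T$.

\begin{lemma}\label{lem:structure}
Suppose that $(D^T,D^E)$ has no blind spot. For every integer $a\geq2$ there is a $k$ such that, for all large $n$, either $D^E_n(\Lambda_{n,k})<n^{-a}$, or there is a set $B$ with $|B|\leq k\log n$ and
\begin{equation}\label{eq:structure}
D^T_n(T\setminus B)\leq n^{k+1}D^E_n(T)+n^{1-a}
\end{equation}
for all $T$. If the pair only has no recognizable blind spot, the same holds with \eqref{eq:structure} restricted to sets with circuits of size $n^a$.
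\end{lemma}

\begin{proof}
Write $P=D^T_n$ and $Q=D^E_n$. In the first version, call every set admissible. In the second, call a set admissible if it has a circuit of size $n^a$. By hypothesis, there is a $k$ such that for all large $n$ no admissible set satisfies $(i)$--$(iii)$ of Definition~\ref{def:spot}. Assume that $(iii)$ holds and that $k\log n+1\leq n$. Define
\[
B=\{x: P(x)\geq n^{-a}\text{ and }Q(x)\leq n^{-k-1}\}.
\]
A subset of $B$ with $\lfloor k\log n\rfloor+1$ points would satisfy $(i)$ and $(ii)$. For large $n$ it would also have a circuit of size $O(kn\log n)\leq n^a$. Therefore $|B|\leq k\log n$.

Let $T$ be admissible. If $Q(T)>n^{-k-1}$, then \eqref{eq:structure} is trivial. Otherwise $T$ satisfies $(i)$ and so violates $(ii)$. That is, some $B_T\subseteq T$ with $|B_T|\leq k\log n$ has $P(T\setminus B_T)<n^{-a}$. Every $x\in B_T\setminus B$ has $Q(x)\leq n^{-k-1}$, and hence $P(x)<n^{-a}$. Thus $P(T\setminus B)\leq(k\log n+1)n^{-a}\leq n^{1-a}$.
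\end{proof}

For the converse, we write a key in the blind spot.

\begin{lemma}\label{lem:construction}
Under either assumption of Theorem~\ref{thm:main}$(b)$, suppose that $(D^T,D^E)$ has a blind spot with constant $a$. Then there is a class $\Cl$ with $|\Cl_n|\leq2^n$ such that, for the test distribution $D^E$:
\begin{enumerate}[$(i)$]
\item some polynomial-size predictors trained on $D^T$ have negligible risk on all concepts;
\item any polynomial-size predictors trained on $D^E$ have risk at least $n^{-2a-1}/64$ on a uniformly random concept, for infinitely many $n$;
\item if the blind spot is recognizable, $\Cl$ has small circuits.
\end{enumerate}
\end{lemma}

\begin{proof}
The proof is given in Appendix~\ref{app:construction}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part $(b)$ is immediate from Lemma~\ref{lem:construction}. For part $(a)$, let $D^T\in\Dadv(\Cl,D^E)$. Assume either that there is no blind spot (the general case), or that $\Cl$ has small circuits and there is no recognizable blind spot (the circuit case). We show that $D^E\in\Dadv(\Cl,D^E)$.

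Write $P=D^T_n$ and $Q=D^E_n$. Fix a positive integer $b$ and let $m=4n^b$. Choose predictors $\A$ of polynomial size $s$, using $N$ examples from $P$, with risk at most $1/m$. In the circuit case, enlarge $s$ so that it also bounds the size of the concepts. Let $\epsilon=1/(20Nm)$, and choose $a\geq2$ such that $n^{1-a}\leq\epsilon$ and $n^a\geq(3s/\epsilon)^d$ for large $n$. Take $k$ from Lemma~\ref{lem:structure}. Since predictors are circuits, we may treat each large $n$ according to the alternative that holds there.

If $Q(\Lambda_{n,k})<n^{-a}$, we memorize $n^{k+a}$ examples. A given point outside $\Lambda_{n,k}$ is missed with probability at most $e^{-n^a}$. The risk is therefore at most $n^{-a}+e^{-n^a}\leq1/m$.

Otherwise, enlarge $B$ so that $|B|\leq2k\log n$ is a power of two, which preserves \eqref{eq:structure}. Let $Q'=\frac12(Q+U_B)$ and $K=2(n^{k+1}+|B|)$. Every set covered by \eqref{eq:structure} satisfies
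\[
P(T)\leq P(T\setminus B)+|T\cap B|\leq n^{k+1}Q(T)+|B|\,U_B(T)+\epsilon\leq KQ'(T)+\epsilon.
\]
In the circuit case, this gives condition $(i)$ of Lemma~\ref{lem:transfer} for the triple $(P,Q',Q)$.

In the general case, we use $D^T\in\Dadv(\Cl,D^E)$ a second time, now with the inverse-polynomial risk $\epsilon/K$. For each $c$, fixing the best training set and coins gives a polynomial-size circuit $h$ with $Q(h\neq c)\leq\epsilon/K$. Correcting $h$ on $B$ gives $Q'(h\neq c)\leq\epsilon/K$. We enlarge $s$ to bound the size of these circuits, which does not change $N$, $\epsilon$ or $K$. Then condition $(ii)$ of Lemma~\ref{lem:transfer} holds for $(P,Q',Q)$.

In both cases, Lemma~\ref{lem:transfer} gives risk at most $3/m$ when training on $Q'$. Lemma~\ref{lem:guess} then gives risk at most $4/m=n^{-b}$ when training on $Q$. The size is polynomial because $2^{|B|}\leq n^{2k}$.
\end{proof}

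For the uniform test distribution, the theorem yields the following thresholds.

\begin{corollary}
Let $D^E=U$, and assume that one-way functions exist.
\begin{enumerate}[$(i)$]
\item Let $K(n)\geq1$. Some $D^T$ with $D^T_n\leq K(n)U_n$ helps for some class if and only if $K$ is not polynomially bounded.
\item For every $b\geq1$, some $D^T$ helps although the Kullback--Leibler divergences between $D^T_n$ and $U_n$, in both directions, are at most $n^{-b}$ for $n\geq2$.
\item The output distribution of a pseudorandom generator from $\lfloor n/2\rfloor$ bits to $n$ bits helps for some class, but for no class with small circuits.
\item Assume exponentially secure generators, and let $1\leq|B_n|\leq2^{n/2}$. Then $\frac12(U_n+U_{B_n})$ helps for some class if and only if $|B_n|$ is not $O(\log n)$.
\end{enumerate}
\end{corollary}

\begin{proof}
$(i)$ A polynomial bound on $K$ makes the first two conditions of Definition~\ref{def:spot} incompatible for large $k$. If there is no such bound, let $T$ be a subcube of codimension $\min\{\lfloor\log K\rfloor,\lfloor n/2\rfloor\}$ and take the diffuse distribution $U_T$.

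$(ii)$ Take $(1-\gamma)U_n+\gamma U_T$, where $\gamma=n^{-b-1}$ and $T$ is a subcube of codimension $\lfloor n/2\rfloor$. It is diffuse, and $T$ is a blind spot. The two divergences are at most $\gamma n/2$, by convexity, and $-\log(1-\gamma)\leq2\gamma$.

$(iii)$ A pseudorandom distribution is diffuse, so the range of the generator is a blind spot. A recognizable blind spot would give a distinguisher.

$(iv)$ Whenever $|B_n|\geq2k\log n$, the set $B_n$ keeps training mass at least $1/4$ after the removal of $k\log n$ points. This gives a blind spot unless $|B_n|=O(\log n)$. In the latter case, $D^T_n(T\setminus B_n)\leq U_n(T)$ for all $T$, so there is none.
\end{proof}

Item $(ii)$ shows that a small Kullback--Leibler divergence does not exclude a benefit. In contrast, a R\'enyi divergence of any fixed order greater than one excludes it, even when it is as large as $O(\log n)$. This holds at every precision $1/m$, as in Definition~\ref{def:source}.

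\begin{theorem}\label{thm:ratio}
Let $\Cl$ be any class, and let $D^T\in\DD(\Cl,D^E)$ with sample size $p(n,m)$. Suppose that for some constant $\alpha>0$ and polynomial $\kappa$,
\[
\E_{x\sim D^T_n}\big[(D^T_n(x)/D^E_n(x))^{\alpha}\big]\leq\kappa(n).
\]
Then for all $n,m$, some predictor of size $\poly(n,m)$ trained on $D^E_n$ has risk at most $1/m$ on all of $\Cl_n$. If $D^T_n\leq K(n)D^E_n$ for a polynomial $K$, it uses only $O(K(n)(p(n,3m)+\log m))$ examples.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:transfer} to the given learner, with $3m$ in place of $m$. By Markov's inequality, the density ratio exceeds $K=\lceil(\kappa(n)/\epsilon)^{1/\alpha}\rceil$ with $D^T_n$-probability at most $\epsilon$. Hence \eqref{eq:dom} holds for all sets. For the last claim, take $K=\lceil K(n)\rceil$ instead. The circuits $h$ in condition $(ii)$ come from running the learner with risk $\epsilon/K$ and fixing the best training set and coins.
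\end{proof}

We can also compare two training distributions when the test distribution is left free. Guessed labels can then no longer be checked, and the exception for $O(\log n)$ points disappears. The resulting criterion is a computational form of contiguity, and both directions are unconditional.

\begin{theorem}\label{thm:order}
For sequences of distributions $D$ and $D'$, the following are equivalent:
\begin{enumerate}[$(i)$]
\item for every $D^E$ and every $\Cl$ with small circuits, $D\in\Dadv(\Cl,D^E)$ implies $D'\in\Dadv(\Cl,D^E)$;
\item for all sets $T_n$ with polynomial-size circuits, if $D'_n(T_n)$ is negligible, then so is $D_n(T_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume $(ii)$ and fix $a$. There is a $k$ such that, for all large $n$, no set with a circuit of size $n^a$ has both $D'_n(T)\leq n^{-k}$ and $D_n(T)>n^{-a}$. Otherwise we could choose such a set for each $k$, at increasing lengths, take the empty set at all other lengths, and contradict $(ii)$. Hence $D_n(T)\leq n^kD'_n(T)+n^{-a}$ for all sets with circuits of size $n^a$. Since $a$ is arbitrary, Lemma~\ref{lem:transfer}$(i)$ applies to any polynomial-size predictors and any polynomial $m$, which proves $(i)$.

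Conversely, let the sets $T_n$ violate $(ii)$. Take $\Cl_n=\{0,\mathbf 1_{T_n}\}$ and $D^E=D$, and write $q=D_n(T_n)$. Given $N$ examples from $D_n$, predict with $\mathbf 1_{T_n}$ if a positive label appears and with $0$ otherwise. The risk is at most $q(1-q)^N\leq1/N$. Given $N$ examples from $D'_n$, the two concepts produce the same training set with probability at least $1-ND'_n(T_n)$. Their risks therefore sum to at least $q(1-ND'_n(T_n))$. For a constant $b$ that does not depend on the polynomial $N$, this exceeds $2n^{-b}$ infinitely often.
\end{proof}

\section{Learners Without Advice}\label{sec:uniform}

The advice in Theorem~\ref{thm:ratio} describes the filter $W$. By the example following Definition~\ref{def:source}, it cannot simply be omitted. However, that example says nothing about a learner that can obtain unlabeled samples of $D^T$, as happens when $D^T$ is efficiently samplable. Such a learner can build a filter that works on average over the target.

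\begin{theorem}\label{thm:average}
Let $\Cl_n=\{c_n^{(j)}\}_j$, where $c_n^{(j)}(x)$ is computable in polynomial time from $(j,x)$, and let $J_n$ be an efficiently samplable distribution of indices. Suppose that $D^T\in\DD(\Cl,D^E)$ and $D^T_n\leq K(n)D^E_n$ for a polynomial $K$. Then some algorithm without advice, given labeled examples from $D^E_n$ and unlabeled samples from $D^T_n$, runs in time $\poly(n,m)$ and has risk at most $1/m$ on average over $j\sim J_n$.
\end{theorem}

\begin{proof}
Write $P=D^T_n$ and $Q=D^E_n$, and let $\A$ be the given learner with risk $1/(3m)$ and $N$ examples. Round $K$ up to a power of two. Let $N'$ and $L$ be the least powers of two with $N'\geq16K(N+\lceil\ln 3m\rceil)$ and $L\geq3mN'$.

For $w:\{0,1\}^n\to[0,1]$, a \emph{$w$-slot} is formed by drawing $z\sim Q$, keeping it with probability $w(z)$, and leaving the slot empty otherwise. Given $N'$ labeled slots, we run $\A$ on the first $N$ nonempty ones, and output $0$ if there are fewer. Let $\mathcal R(w)$ be the risk of this procedure on $w$-slots, averaged over $j$. Define $w^*=P/(KQ)$, with value $0$ where $Q$ vanishes. A $w^*$-slot holds a sample of $P$ with probability $1/K$ and is otherwise empty. Hence it can be generated without evaluating $w^*$, and the Chernoff bound gives $\mathcal R(w^*)\leq2/(3m)$.

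We now run projected online gradient ascent \cite{zinkevich}, starting from $w_1=0$. In round $t=1,\dots,L^2$, draw an index $j\sim J_n$, a test point from $Q$, coins for $\A$, and a uniform position $i\in\{1,\dots,N'\}$. Place $w_t$-slots before position $i$ and $w^*$-slots after it, and compute all labels with $c_n^{(j)}$. Let $e_t(z)$ be the error indicator when slot $i$ holds $z$, and $e_t(\bot)$ the error indicator when it is empty. Define
\[
f_t(z)=e_t(\bot)-e_t(z),\qquad w_{t+1}=\min\{1,\max\{0,w_t+f_t/L\}\}.
\]
Each $f_t$ is computable in polynomial time from the stored draws of round $t$. Hence $w_t(z)$ is computable in polynomial time from $f_1(z),\dots,f_{t-1}(z)$.

With a $w$-slot at position $i$, the expected error is $e_t(\bot)-\E_Q[wf_t]$. Averaging over the draws of the round gives a telescoping sum over $i$, so
\begin{equation}\label{eq:hybrid}
\E\big[\,\E_Q[(w^*-w_t)f_t]\;\big|\;w_t\big]=\frac{\mathcal R(w_t)-\mathcal R(w^*)}{N'}.
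\end{equation}
Since $w^*$ takes values in $[0,1]$ and $|f_t|\leq1$, we have pointwise
\[
(w_{t+1}-w^*)^2\leq(w_t-w^*)^2-\frac2L(w^*-w_t)f_t+\frac1{L^2}.
\]
Summing over $t$ gives $\sum_t(w^*-w_t)f_t\leq L$. By \eqref{eq:hybrid}, a uniformly random round $t$ satisfies $\E\,\mathcal R(w_t)\leq\mathcal R(w^*)+N'/L\leq1/m$. The algorithm applies this $w_t$ to $N'$ fresh labeled examples.
\end{proof}

In particular, the average-case hardness in Lemma 3$(iv)$ of \cite{source} cannot be overcome by an efficiently samplable training distribution of polynomial density ratio. For worst-case targets, unlabeled samples do not replace the advice, even when the ratio is $2$.

\begin{theorem}\label{thm:ddh}
Under the decisional Diffie--Hellman (DDH) assumption, there are a class $\Cl$ with small circuits and distributions with $D^T_n\leq2D^E_n$ such that $D^T\in\DD(\Cl,D^E)$ and $D^E\notin\DD(\Cl,D^E)$. Moreover, given one sample of $D^E_n$, a polynomial-time algorithm can generate independent samples of $D^T_n$.
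\end{theorem}

\begin{proof}
We use the following consequence of \cite{bhho}. Under DDH there is a perfectly correct public-key bit encryption scheme, with secret keys $\sigma\in\{0,1\}^\ell$, for which two oracles are computationally indistinguishable given the public key $pk$. On a query $(i,y)$, the first returns a fresh encryption of $\sigma_i\oplus y$, and the second returns a fresh encryption of a fixed message. Indeed, the scheme of \cite{bhho} remains secure when encrypting affine functions of its key $(g^{\sigma_i})_i$. If a bit $t$ is encoded as $g^t$, then $g^{\sigma_i\oplus y}$ is such a function.

For each $n$, draw an independent key pair with security parameter $n^{\Omega(1)}$, small enough that a triple $(pk,i,e)$, with $e$ a ciphertext, can be padded to $n$ bits. At the finitely many lengths where this is impossible, use uniform distributions and the zero concept. Let $D^E_n$ be the law of $(pk,i,\mathrm{Enc}_{pk}(t))$, where $t$ is a uniform bit and $i$ is a uniform $\lceil\log\ell\rceil$-bit integer reduced modulo $\ell$. Let $D^T_n$ be the same law conditioned on $t=0$. Then $D^T_n\leq2D^E_n$, and $pk$ suffices to sample $D^T_n$. The class $\Cl_n$ consists of the single concept
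\[
c(pk,i,e)=\sigma_i\oplus\mathrm{Dec}_\sigma(e),
\]
extended by $0$ to malformed strings. Under $D^T_n$ the label is $\sigma_i$. Thus $O(\ell\log(\ell m))$ examples reveal $\sigma$ with probability $1-1/m$, and $D^T\in\DD(\Cl,D^E)$.

Under $D^E_n$, a labeled example has the law of $((pk,i,\mathrm{Enc}_{pk}(\sigma_i\oplus y)),y)$ for a uniform bit $y$, so it can be produced with the first oracle. Fix a polynomial-time learner and a polynomial sample size. Run it with $m=2n$ on $n$ independent training sets and test points, and consider the event that all $n$ predictions are right. With the second oracle, the test labels are independent of the predictions, and the event has probability $2^{-n}$. With the first oracle, its probability, averaged over the keys, is therefore negligible.

If the learner satisfies Definition~\ref{def:source} for a given sequence of keys, the event has probability at least $1/2$ at every length. By Markov's inequality, such sequences have measure zero. There are countably many learners and sample polynomials, so $D^E\notin\DD(\Cl,D^E)$ for almost every sequence of keys.
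\end{proof}

In this example the useful points form half of the test distribution, but the learner cannot tell which half. The filter of Theorem~\ref{thm:ratio} exists, yet it cannot be found efficiently.

\section{Conclusions}\label{sec:conclusions}

For efficient learners with advice, a training distribution can outperform the test distribution only by reaching a region that test samples miss, and that region must hold more than logarithmically many labels. Under the stated cryptographic assumptions, every such region gives an advantage for some class, unless memorization already suffices. Consequently, the natural examples sought in \cite{source} must also concentrate on a rare set, provided that their hardness holds against circuits. Two questions remain open. The first is whether a bounded density ratio can give a separation under Definition~\ref{def:source} when both distributions are samplable from $1^n$ alone, since the samplers of Theorem~\ref{thm:ddh} need a public key. The second is whether exponentially hard one-way functions can replace the generators in Theorem~\ref{thm:main}$(b)$.

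\appendix

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

We use the following sampling fact three times. Let $\phi$ be a convex combination of functions $\{0,1\}^n\to[-1,1]$, and let $r\geq2(n+1)/\eta^2$ be an integer. Then some average of $r$ of these functions, with repetitions allowed, is within $\eta$ of $\phi$ at every point. Indeed, by Hoeffding's inequality and a union bound, $r$ independent draws fail with probability at most $2^{n+1}e^{-r\eta^2/2}<1$.

\begin{proof}
Let $\mathcal F$ consist of the functions $f$ and $-f$, where $f$ is Boolean and has a circuit of size $s$. Set
\[
r_1=\lceil2(n+1)/\epsilon^2\rceil,\qquad r_2=\lceil2(n+1)K^2/\epsilon^2\rceil.
\]
Let $\mathcal G$ consist of the indicators $\mathbf 1\{\phi_2>0\}$, where $\phi_2$ is an average of $r_2$ members of $\mathcal F$. These indicators have circuits of size $\poly(s,K,1/\epsilon)$. We claim that for every convex combination $\phi$ of members of $\mathcal F$, some $g\in\mathcal G$ satisfies
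\begin{equation}\label{eq:game}
\E_P\phi-K\,\E_Q[g\phi]\leq4\epsilon.
\end{equation}

Write $\phi_+=\max\{\phi,0\}$. Choose an average $\phi_1$ of $r_1$ members of $\mathcal F$ that is within $\epsilon$ of $\phi$, and let $\psi=(\phi_1-\epsilon)_+$. Then $\psi$ takes values in $[0,1]$, and $\phi-2\epsilon\leq\psi\leq\phi_+$. Each level set $\{\psi>u\}$ has a circuit of size $O(r_1(s+\log r_1))$, which is at most $(s/\epsilon)^d$ for an absolute constant $d$. Integrating \eqref{eq:dom} over these sets for $u\in[0,1]$ gives $\E_P\psi\leq K\E_Q\psi+\epsilon$. Hence
\[
\E_P\phi\leq K\,\E_Q\phi_++3\epsilon.
\]
Next, choose an average $\phi_2$ of $r_2$ members that is within $\epsilon/K$ of $\phi$, and let $g=\mathbf 1\{\phi_2>0\}$. Where $g=1$ we have $\phi>-\epsilon/K$, and where $g=0$ we have $\phi\leq\epsilon/K$. Thus $g\phi\geq\phi_+-\epsilon/K$ everywhere, which proves \eqref{eq:game}.

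The sets $\mathcal F$ and $\mathcal G$ are finite. By the minimax theorem, some convex combination $\bar w$ of members of $\mathcal G$ satisfies $\E_Pf-K\E_Q[\bar wf]\leq4\epsilon$ for all $f\in\mathcal F$. Approximate $\bar w$ within $\epsilon/K$ by an average $w$ of $r$ members of $\mathcal G$, where $r$ is the least power of two with $r\geq r_2$. Since $\mathcal F=-\mathcal F$,
\[
\big|\E_Pf-K\,\E_Q[wf]\big|\leq5\epsilon\qquad\text{for all }f\in\mathcal F.
\]
The circuit $W$ evaluates one of these $r$ members chosen at random, so it accepts $x$ with probability $w(x)$. Taking $f=1$ shows that $Z:=K\E_Qw$ satisfies $|Z-1|\leq5\epsilon\leq1/2$, which proves $(i)$. Finally, $K\E_Q[wf]=Z\,\E_Mf$, and therefore $|\E_Pf-\E_Mf|\leq5\epsilon+|Z-1|\leq10\epsilon$.
\end{proof}

\section{Proof of Lemma \ref{lem:construction}}\label{app:construction}

We use two standard results. First, one-way functions yield a length-doubling generator against which polynomial-size circuits have negligible advantage \cite{hill}. Second, from any length-doubling generator $G$, the tree construction of \cite{ggm} gives polynomial-time functions $F_j:\{0,1\}^n\to\{0,1\}$, $j\in\{0,1\}^\lambda$, with the following guarantee. Suppose that an oracle circuit of size $S$ distinguishes $F_j$, for uniform $j$, from a random function with advantage $\gamma$. Then a circuit of size $\poly(S,n,\lambda)$ distinguishes $G(U_\lambda)$ from $U_{2\lambda}$ with advantage at least $\gamma/(nS)$.

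Intervals of $\{0,1\}^n$ refer to the lexicographic order, and they have circuits of size $O(n)$. To \emph{sweep} a measure with threshold $\theta$, we scan the cube in this order and close the current interval as soon as its measure reaches $\theta$. The result is a list of disjoint closed intervals and a remainder of measure less than $\theta$.

\begin{proof}
For each $k\geq2a+5$, choose a length $n_k\geq2$ and a set $T$ as in Definition~\ref{def:spot}, with the lengths increasing and $k\log n_k\leq n_k$. At all other lengths let $\Cl_n=\{0\}$. Fix $n=n_k$, and write $P=D^T_n$, $Q=D^E_n$ and $\Lambda=\Lambda_{n,k}$.

Under the exponential assumption, let $\lambda=\lfloor k\log n\rfloor$. Then $2^{\delta\lambda}\geq(n^k/2)^\delta$ outgrows every polynomial in $n$ as $k\to\infty$. Under the other assumption, let $\lambda=n$, and take $n_k$ large enough that $n\max_xP(x)\leq n^{-a}/2$. In both cases $\lambda\leq n$, circuits of size $\poly(n)$ have negligible advantage against $F_j$, and
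\begin{equation}\label{eq:robust}
P(T\setminus B)\geq n^{-a}/2\qquad\text{whenever }|B|\leq\lambda.
\end{equation}

We first find room for the key. Sweep the measure $P(T\cap\,\cdot\,)$ with threshold $\theta=n^{-a-1}/2$. Suppose that fewer than $\lambda$ intervals are closed. Removing the last point of each leaves at most $\lambda$ pieces, counting the remainder, and each has measure less than $\theta$. Since $\lambda\theta\leq n^{-a}/2$, this contradicts \eqref{eq:robust}. Hence there are disjoint intervals $I_1,\dots,I_\lambda$ with $P(T\cap I_i)\geq\theta$.

Next, we find a region that matters for testing but is too light under $P$ to obscure the key. Let $r=8n^{a+1}$ and $\rho=n^{-2a-1}/16$, so that $n^{-k}\leq\rho$. Sweep $Q(\Lambda\cap\,\cdot\,)$ with threshold $\rho$. Every piece has measure less than $2\rho$, and the total is at least $n^{-a}=2r\rho$. Thus at least $r$ intervals are closed. One of them, $H$, satisfies
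\[
Q(H\cap\Lambda)\geq\rho,\qquad P(H)\leq1/r=\theta/4.
\]
Let $\Cl_n=\{c_j: j\in\{0,1\}^\lambda\}$, where
\[
c_j(x)=\begin{cases}
j_i&\text{if }x\in T\cap I_i,\\
F_j(x)&\text{if }x\in H\setminus T,\\
0&\text{otherwise.}
\end{cases}
\]
Claim $(iii)$ is immediate. Note also that $c_j$ agrees with $F_j\mathbf 1_H$ outside $T$.

To prove $(i)$, consider the probability that an example from $P$ lies in $I_i$ and has label $1$. It is at least $\theta$ if $j_i=1$, and at most $P(H)\leq\theta/4$ if $j_i=0$. The predictor estimates these probabilities from $\lceil8n/\theta^2\rceil$ examples and compares them with $\theta/2$. By Hoeffding's inequality, it recovers $j$ except with probability $ne^{-n}$. It then outputs $F_j(x)\mathbf 1_H(x)$, so it never has to recognize $T$. Its risk is at most $ne^{-n}+n^{-k}$, which is negligible along the chosen lengths.

To prove $(ii)$, take a predictor of size $S=\poly(n)$ trained on $Q$, and let $j$ be uniform. Replacing the target $c_j$ by $F_j\mathbf 1_H$ changes the risk by at most $(S+1)Q(T)\leq(S+1)n^{-k}$.

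Replacing $F_j$ by a random function changes the risk by a negligible amount. To see this, fix the training points, the test point and the coins so as to maximize the difference. The error indicator is then a polynomial-size oracle circuit, whether or not $Q$ is samplable.

With a random function, the predictor errs with probability $1/2$ whenever the test point lies in $H$ and is not a training point. A given point of $\Lambda$ is a training point with probability at most $Sn^{-k}$. Therefore the original risk, averaged over $j$, is at least
\[
\frac\rho2\,(1-Sn^{-k})-(S+1)n^{-k}-n^{-\omega(1)}\geq\frac\rho4=\frac{n^{-2a-1}}{64}
\]
for all large $k$.
\end{proof}

\end{document}
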